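# Perfect maps for conditional utility independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Bacchus and Grove showed that the conditional additive independencies of any utility function are exactly the separations of an undirected graph. They left open what can be done for utility independence, which is a much weaker requirement.

We extend their theorem to conditional utility independence. For arbitrary utility functions, three local conditions characterize the patterns that the two notions can form together, given one background attribute. This yields a finite, sound and complete set of inference rules, and shows that the implication problem is coNP-complete. When every attribute matters in every context, the whole pattern has a perfect map in a graph with colored edges. Each connected color class then corresponds to an additive or multiplicative decomposition over cliques. These maps take $(\frac12+o(1))\,n^2\log_2 n$ bits for $n$ attributes, which is optimal including the constant. Without the assumption on the attributes, $\Theta(2^n/\sqrt n)$ bits are needed.

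## 1 Introduction

A graphical model is most informative when it is *perfect*, that is, when it shows all the independencies that hold and no others. Bacchus and Grove [BG95] proved that every utility function has a perfect map for *conditional additive independence* (CA-independence), and that the function is a sum over the cliques of this map.

Additive independence is a demanding condition, however. A product of positive, nonconstant functions of single attributes is about as simple as a utility function can be, yet its map is the complete graph. The notion that detects such structure is *utility independence* [KR76]. It asks only that preferences for gambles on some attributes be unaffected by the values of others. Finding graphical models for this notion is one of the problems with which [BG95] closes.

Several partial answers exist. The composition trees of Gorman [Gor68] and von Stengel [vS88] describe unconditional independencies. The CUI networks of Engel and Wellman [EW08] derive a functional decomposition from a selected list of conditional utility independencies. The utility diagrams of Abbas [Abb10], also used by Leonelli and Smith [LS17], record when a single attribute is utility independent of others. None of these is a perfect map of the full conditional relation. Another line of work obtains a calculus like that of probability by defining independence through ratios or differences of utilities [LMS99, BE10, Vas26]. We know of no earlier perfect map theorem, and no complete set of inference rules, for conditional utility independence itself.

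After reviewing the definitions in Section 2, we give both in Section 3. Theorem 3.6 concerns arbitrary utility functions. It adds arrows to the Bacchus–Grove graph to mark failures of utility independence, and says exactly which combinations of edges and arrows can occur once a background attribute is allowed. A complete axiomatization follows (Theorem 3.8). Section 3.1 assumes that no attribute ever ceases to matter, and obtains a perfect map that involves only pairs of attributes (Theorem 3.10). The Bacchus–Grove graph is the complement of one color class in this map, and their clique decomposition has a counterpart for the other colors (Theorem 3.12). Section 3.2 shows that the colored maps are as small as possible and that some such assumption is necessary. Section 4 says what remains open.

## 2 Preliminaries

**Notation:** $V$ is a set of $n$ attributes. Attribute $v$ has a domain $d_v$, finite or infinite, with at least two values. A *state* is an element of $\prod_{v\in V} d_v$, and a *utility function* $u$ is any real function on states. We write $s[x:=\alpha]$ for the state $s$ with $x$ reset to $\alpha$, and $f(X)$ for a function of the attributes in $X$. Braces around singletons are dropped.

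**Definition 2.1:** Let $X,Y\subseteq V$ be disjoint, and let $Z=V-X-Y$. We write $A(X,Y)$, and call $X$ and $Y$ *CA-independent* given $Z$, if $u$ has the form
$$u=f(Y,Z)+h(X,Z).$$
We write $U(X,Y)$, and call $X$ *utility independent* of $Y$ given $Z$, if $u$ has the form
$$u=f(Y,Z)+g(Y,Z)\,h(X,Z)\qquad\text{with } g>0.$$
A *statement* is an expression $A(X,Y)$ or $U(X,Y)$. ∎

These forms are equivalent to the usual definitions by preferences over lotteries; see [KR76] or [BG95, Propositions 2.4 and 2.11].

Call a map $t\mapsto\lambda t+\mu$ with $\lambda>0$ a *rescaling*. Then $U(X,Y)$ says that, with $Z$ held fixed, any change in $Y$ acts on $u$, as a function of $X$, by a rescaling. The statement $A(X,Y)$ says that it acts by a translation. The following consequences are standard.

**Proposition 2.2:** *$A$ is symmetric, and $A(X,Y)$ implies $U(X,Y)$. If $I$ is either $A$ or $U$, then $I(X,Y)$ implies $I(X',Y)$ for $X'\subseteq X$, and $I(X,Y)$ holds iff $I(X,y)$ holds for all $y\in Y$.*

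**Proof:** For the "if" part of the last claim, change the attributes of $Y$ one at a time and compose the rescalings or translations. The rest is immediate. ∎

In particular, $A(X,Y)$ holds iff $A(x,y)$ holds for all $x\in X$ and $y\in Y$. So if we join $x$ to $y$ whenever $A(x,y)$ fails, then $A(X,Y)$ holds iff $Z$ separates $X$ from $Y$. This is the perfect map of [BG95, Theorem 3.4]. We will also use the companion result.

**Theorem 2.3:** *[BG95, Theorem 3.5] Let $G$ be a graph on $V$. Then $A(x,y)$ holds for all distinct nonadjacent $x,y$ iff $u$ is a sum of functions on the maximal cliques of $G$.*

The same reasoning does not work for $U$. The relation is not symmetric, and $U(a,y)$ and $U(b,y)$ do not imply $U(\{a,b\},y)$.

**Definition 2.4:** Attribute $x$ is *strictly essential* if $\alpha\mapsto u(s[x:=\alpha])$ is nonconstant for every state $s$. The function $u$ is strictly essential if all its attributes are. ∎

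This is a familiar assumption [Gor68]. It holds, for instance, if each attribute has two values of which one is always strictly preferred to the other, as is assumed in [LS17]. Rescalings take nonconstant functions to nonconstant functions. Hence, if $u$ depends on $x$ at all and $U(x,y)$ holds for every $y\ne x$, then $x$ is strictly essential.

## 3 Conditional Utility Independence

We first fix a way of recording both kinds of statement.

**Definition 3.1:** A *map* is an undirected graph on $V$ together with a set of *arrows* $y\to X$. The *head* $X$ of an arrow is a nonempty subset of $V-y$, and no two arrows from the same $y$ have nested heads. We say that $y$ *points into* $B$ if there is an arrow $y\to X$ with $X\subseteq B$.

The map *displays* $A(X,Y)$ if no edge joins $X$ to $Y$. It displays $U(X,Y)$ if no member of $Y$ points into $X$. It is *perfect* for a utility function, or for a family of them, if it displays exactly the statements true of that function, or of all members of that family. ∎

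By Proposition 2.2, each function or family has exactly one perfect map. Its edges are the pairs for which $A(x,y)$ fails, and the heads of its arrows from $y$ are the minimal sets $X$ for which $U(X,y)$ fails. So far this is only bookkeeping. The question is which maps arise, and the answer will be the following.

**Definition 3.2:** A map is *admissible* if it satisfies these conditions.

- **(M1)** If $y\to X$, then $y$ is adjacent to some member of $X$.
- **(M2)** If $y\to\{a,b\}$ with $a\neq b$, then $a$ points into $\{b,y\}$ or $b$ points into $\{a,y\}$.
- **(M3)** If $y\to X$ with $|X|\ge3$, then $y$ is adjacent to every member of $X$, and $a\to b$ for all distinct $a,b\in X$. ∎

We need three lemmas. Call the pair $\{x,y\}$ *mutual* if both $U(x,y)$ and $U(y,x)$ hold. When $u$ is strictly essential and $U(x,y)$ holds, there is, for each state $s$ and each $\beta\in d_y$, a unique rescaling $T_{xy}(s,\beta)$ that takes $u(s[x:=\alpha])$ to $u(s[x:=\alpha,y:=\beta])$ for all $\alpha$.

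Formula (1) below is the classical form of a utility function with two mutually utility independent attributes [KR76]. We will use its coefficient, viewed as a function of the state, to label the pair. For smooth $u$ this label is $u_{xy}/(u_xu_y)$, and comparing labels parallels Leontief's test for separability [Leo47].

**Lemma 3.3:** *Let $u$ be strictly essential.*

*(a) Suppose $X\neq\emptyset$ and $U(x,y)$ holds for all $x\in X$. Then $U(X,y)$ holds iff the functions $T_{xy}$, $x\in X$, are all equal.*

*(b) Suppose $\{x,y\}$ is mutual. Given $s$, put $f(\alpha)=u(s[x:=\alpha])-u(s)$ and $g(\beta)=u(s[y:=\beta])-u(s)$. There is a unique number $k=k_{xy}(s)=k_{yx}(s)$ such that, for all $\alpha,\beta$,*
$$u(s[x:=\alpha,y:=\beta])=u(s)+f(\alpha)+g(\beta)+k\,f(\alpha)g(\beta).\tag{1}$$
*Both $1+kf$ and $1+kg$ are positive. Moreover, $A(x,y)$ holds iff $k_{xy}$ is identically zero.*

*(c) If $\{x,y\}$ and $\{x',y\}$ are mutual, then $T_{xy}=T_{x'y}$ iff $k_{xy}=k_{x'y}$.*

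**Proof:** (a) If $U(X,y)$ holds, the rescaling it provides serves as $T_{xy}(s,\beta)$ for every $x\in X$. Conversely, $T_{xy}(s,\beta)$ never depends on the value of $x$ in $s$. If the functions are equal, their common value therefore depends on no attribute in $X$. Since it takes $u(s)$ to $u(s[y:=\beta])$, we have $U(X,y)$.

(b) Let $\lambda(\beta)>0$ and $\mu(\alpha)>0$ be the slopes of $T_{xy}(s,\beta)$ and $T_{yx}(s,\alpha)$. Then
$$u(s[x:=\alpha,y:=\beta])-u(s)=g(\beta)+\lambda(\beta)f(\alpha)=f(\alpha)+\mu(\alpha)g(\beta),$$
so $(\lambda(\beta)-1)f(\alpha)=(\mu(\alpha)-1)g(\beta)$. Neither $f$ nor $g$ vanishes identically. Hence $\lambda=1+kg$ and $\mu=1+kf$ for some $k$, and (1) holds for this $k$ and no other. Finally, $A(x,y)$ says that all the slopes $\lambda$ equal 1, which means that $k=0$ at every state.

(c) $T_{xy}(s,\beta)$ is the rescaling of slope $1+k_{xy}(s)g(\beta)$ that takes $u(s)$ to $u(s[y:=\beta])$. The function $g$ is the same for $x$ and $x'$, and is nonzero for some $\beta$. ∎

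The next two lemmas assume nothing about $u$. The first is a variant of the known results on overlapping utility independent sets [KR76].

**Lemma 3.4:** *If $U(a,y)$, $U(b,y)$, $U(\{b,y\},a)$ and $U(\{a,y\},b)$ hold, then so does $U(\{a,b\},y)$.*

**Proof:** All five statements are conditional on the attributes outside $\{a,b,y\}$. We may therefore fix those attributes and take $V=\{a,b,y\}$. If $u$ does not depend on $a$, the conclusion follows from $U(b,y)$, and similarly with $a$ and $b$ exchanged. If $u$ does not depend on $y$, it is trivial.

Otherwise $u$ is strictly essential, because all three pairs are mutual. By Lemma 3.3, the last two hypotheses give $k_{ay}=k_{ab}=k_{by}$, and this gives the conclusion. ∎

The main step is to understand larger minimal failures. Each of them turns out to contain a cube on which utility is flat except at two opposite corners.

**Lemma 3.5:** *Let $|X|\ge3$. Suppose $U(X,y)$ fails, but $U(X-x,y)$ holds for every $x\in X$. Then $U(b,a)$ fails for all distinct $a,b\in X$, and $A(a,y)$ fails for all $a\in X$.*

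**Proof:** Fix values of the attributes outside $X\cup y$, and two values $\beta,\beta'$ of $y$, that witness the failure. On $D=\prod_{x\in X}d_x$ define
$$F(p)=\big(u(p,\beta),\,u(p,\beta')\big)\in\mathbb R^2.$$
Call a line *rising* if it has finite positive slope. For $i\in X$, an *$i$-slice* is a subset of $D$ obtained by fixing the value of $i$. The hypotheses say that $F$ takes every slice into a rising line, but does not take $D$ into one.

A *step* is a pair of points of $D$ that have different images and differ in just one attribute, the *direction* of the step. A step lies in some slice, so its two images span a rising line. Every slice containing the step is taken into that line.

The function $F$ is not constant. Starting from any $p$, we can thus change one attribute at a time until the image first changes. This shows that every $F(p)$ lies on the line of some step. Consequently there are two steps $e,e'$ with different lines $L,L'$.

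Choose distinct attributes $j,j'\in X$ such that $j$ is not the direction of $e$ and $j'$ is not the direction of $e'$. The $j$-slice containing $e$ meets the $j'$-slice containing $e'$. So $L$ and $L'$ meet, necessarily in a single point $O$. Choose $p\in e$ and $q\in e'$ whose images differ from $O$.

We claim that every slice through $p$ is taken into $L$. Only the $i$-slice is in doubt, where $i$ is the direction of $e$. Since $|X|\geq 3$, we can choose $h\in X$ that is the direction of neither step, and then $l\in X-\{i,h\}$. The point $p'=p[h:=q_h]$ lies in the $l$-slice containing $e$ and in the $h$-slice containing $e'$, so $F(p')=O$. The $i$-slice through $p$ contains $p$ and $p'$, whose images are distinct points of $L$. This proves the claim. In the same way, every slice through $q$ is taken into $L'$.

It follows that any point agreeing with $p$ in some attribute, and with $q$ in some attribute, has image $O$. In particular $p$ and $q$ differ in every attribute, since $F(p)\neq O$.

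Now let $a,b\in X$ be distinct. As $X$ has a third member, the points $p[a:=q_a]$, $p[b:=q_b]$ and $p[a:=q_a,b:=q_b]$ all have image $O$. The first coordinates of $F(p)$ and $O$ differ, because $L$ is rising. Thus changing $b$ from $p_b$ to $q_b$ alters the utility when $a=p_a$, but not when $a=q_a$. No rescaling can have this effect, so $U(b,a)$ fails.

Finally, $\{p,p[a:=q_a]\}$ and $\{q,q[a:=p_a]\}$ are steps in direction $a$, with lines $L$ and $L'$. If $A(a,y)$ held, both lines would have slope 1. Both pass through $O$, so they would coincide. Hence $A(a,y)$ fails. ∎

We can now prove the first main result.

**Theorem 3.6:** *The perfect map of every utility function is admissible. More precisely, the following are equivalent for a map $M$ on $V$.*

*(a) $M$ is admissible.*

*(b) $M$ is perfect for a finite nonempty family of utility functions with two-valued attributes.*

*(c) There is a utility function on $V$ and one further attribute $w$ whose true statements with $X,Y\subseteq V$ are exactly those displayed by $M$.*

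*(d) $M$ is perfect for some nonempty family of utility functions.*

**Proof:** A function on $V\cup w$ is a family of functions on $V$ indexed by the values of $w$. A statement with $X,Y\subseteq V$ is conditional on $w$, so it holds iff it holds for every member of this family. Thus (b) implies (c), and (c) implies (d).

Assume (d), and let $y\to X$ be an arrow of $M$. Some member $u$ of the family violates $U(X,y)$ and satisfies $U(X',y)$ for all proper subsets $X'$ of $X$. By Proposition 2.2, $u$ violates $A(x,y)$ for some $x\in X$. No statement violated by $u$ is displayed, so (M1) holds. In the same way, Lemma 3.4 gives (M2) and Lemma 3.5 gives (M3).

It remains to show that (a) implies (b). Give every attribute the domain $\{1,2\}$. For each edge and each arrow of $M$ we find a *witness*: a function that violates the corresponding statement, $A(x,y)$ or $U(X,y)$, and satisfies everything that $M$ displays. The witnesses and the zero function then form the required family.

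A function satisfies everything that $M$ displays provided two things hold. Each edge of its own perfect map must be an edge of $M$. And for each arrow $v\to B$ of its own map, $v$ must point into $B$ in $M$. Attributes on which the function does not depend take no part in its own map. We use the following functions.

| Function | Its edges | Its arrows |
|---|---|---|
| $x\cdot y$ | $\{x,y\}$ | none |
| $(-1)^y\cdot x$ | $\{x,y\}$ | $y\to x$ |
| $a+b\cdot y$ | $\{b,y\}$ | $y\to\{a,b\}$, $\;b\to\{a,y\}$ |
| $a\cdot(b+y)$ | $\{a,b\}$, $\{a,y\}$ | $y\to\{a,b\}$, $\;b\to\{a,y\}$ |

To check the arrows, note that a two-valued attribute in which the function is always strictly increasing is utility independent of every other attribute. The last two functions satisfy $U(\{b,y\},a)$ and are symmetric in $b$ and $y$. In each of them, a change of $y$ preserves the effect of one of $a,b$ and alters the effect of the other, so $U(\{a,b\},y)$ fails.

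**An edge $\{x,y\}$:** Use the first function.

**An arrow $y\to x$:** Use the second. Its edge belongs to $M$ by (M1).

**An arrow $y\to\{a,b\}$:** By (M2) we may assume, exchanging $a$ and $b$ if necessary, that $b$ points into $\{a,y\}$. If $\{b,y\}$ is an edge of $M$, use the third function. If it is not, apply (M1) to the arrows from $y$ and from $b$. This shows that $\{a,y\}$ and $\{a,b\}$ are edges, so we can use the fourth.

**An arrow $y\to X$ with $|X|\ge3$:** Use
$$u=\begin{cases}2y&\text{if all attributes in $X$ equal 1,}\\ y+1&\text{if all attributes in $X$ equal 2,}\\ y&\text{otherwise.}\end{cases}\tag{2}$$
In these three cases the pair of utilities at $y=1$ and $y=2$ is $(2,4)$, $(2,3)$ and $(1,2)$. These points are not collinear, so $U(X,y)$ fails. Fixing any attribute of $X$ removes one of the first two points, and the remaining two lie on a rising line. So $y\to X$ is the only arrow from $y$.

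By Lemma 3.5, the map of $u$ has all the arrows $a\to b$ within $X$, and all the edges within $X\cup y$. It has no other arrows, because $u$ is strictly increasing in $y$. By (M3) and (M1), all these edges and arrows belong to $M$. ∎

Thus the Bacchus–Grove graph controls utility independence to a considerable extent. If its largest clique has $\omega$ members, then no head has more than $\max(2,\omega-1)$ members. Every $U(X,Y)$ can then be decided by testing the subsets of $X$ of at most that size.

The attribute $w$ cannot be omitted from the theorem.

**Example 3.7:** Take the complete graph on $\{a,b,c,y\}$, with the arrows $y\to\{a,c\}$ and $a\to\{c,y\}$. This map is admissible. A single function on these four attributes with this map would be strictly essential, since it would depend on every attribute and all pairs would be mutual. But then $U(\{a,b\},y)$ and $U(\{b,c\},y)$ would give $T_{ay}=T_{by}=T_{cy}$, and hence $U(\{a,c\},y)$. ∎

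The proof in [BG95] rests on the axioms of Pearl and Paz [PP89]. We can now give a complete list of axioms for $A$ and $U$ together, in the spirit of the completeness theorems for probabilistic independence in [GP90]. Below, $I$ stands for either $A$ or $U$.

**Triviality:** $A(X,\emptyset)$.

**Symmetry:** $A(X,Y)\Rightarrow A(Y,X)$.

**Weakening:** $A(X,Y)\Rightarrow U(X,Y)$.

**Weak union:** $I(X,Y)\Rightarrow I(X',Y')$, for $X'\subseteq X$ and $Y'\subseteq Y$.

**Intersection:** $I(X,Y)\wedge I(X,Y')\Rightarrow I(X,Y\cup Y')$.

**Triangle:** $U(a,y)\wedge U(b,y)\wedge U(\{b,y\},a)\wedge U(\{a,y\},b)\Rightarrow U(\{a,b\},y)$.

**Filling:** $U(X-a,y)\wedge U(X-b,y)\wedge U(X-c,y)\wedge\varphi\Rightarrow U(X,y)$, where $a,b,c\in X$ are distinct and $\varphi$ is either $U(b,a)$ or $A(a,y)$.

**Theorem 3.8:** *A statement holds for every utility function satisfying a set $\Sigma$ of statements iff it can be derived from $\Sigma$ by these rules.*

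**Proof:** All the rules but Filling are sound by Proposition 2.2 and Lemma 3.4. If the conclusion of Filling fails for $u$, the map of $u$ has an arrow $y\to B$ with $B\subseteq X$. The first three premises force $a,b,c\in B$, and then (M3) contradicts $\varphi$.

For completeness, let $\Sigma^*$ be the set of derivable statements. Join $x$ and $y$ when $A(x,y)\notin\Sigma^*$. Draw $y\to X$ when $X$ is minimal with $U(X,y)\notin\Sigma^*$. The first five rules show that this is a map, that it displays exactly $\Sigma^*$, and that it satisfies (M1). Triangle gives (M2), and Filling gives (M3). By Theorem 3.6, each statement outside $\Sigma^*$ is violated by a function that satisfies $\Sigma^*$. ∎

### 3.1 Colored maps

For strictly essential functions we can dispense with arrows into sets, and return to a picture that relates attributes two at a time.

**Definition 3.9:** A *colored map* consists of a directed graph on $V$ and a color for each unordered pair of attributes. One color is called *blank*. The map displays $A(X,Y)$ if all pairs between $X$ and $Y$ are blank. It displays $U(X,Y)$ if no arrow leads from $Y$ to $X$ and, for each $y\in Y$, the pairs $\{x,y\}$ with $x\in X$ all have the same color. ∎

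**Theorem 3.10:** *Every strictly essential utility function has a colored map that displays exactly its CA-independencies and its conditional utility independencies.*

**Proof:** Draw $y\to x$ iff $U(x,y)$ fails, and color the pairs as follows.

- A mutual pair $\{x,y\}$ has the function $k_{xy}$ as its color. The zero function is blank.
- Suppose $U(x,y)$ holds and $U(y,x)$ fails. If $T_{xy}=T_{x'y}$ for some mutual pair $\{x',y\}$, give $\{x,y\}$ the color $k_{x'y}$. This is well defined by Lemma 3.3(c). Otherwise give it a new color, named $(y,T_{xy})$.
- All remaining pairs share one further color.

Fix $y$, and let $U(x,y)$ and $U(x',y)$ hold. By the construction and Lemma 3.3(c), the pairs $\{x,y\}$ and $\{x',y\}$ have the same color iff $T_{xy}=T_{x'y}$. By Lemma 3.3(a), the map therefore displays $U(X,y)$ iff that statement holds. Proposition 2.2 extends this to $U(X,Y)$.

By Lemma 3.3(b), a mutual pair is blank iff $A(x,y)$ holds. A pair that is not mutual violates $A(x,y)$, so we must check that it is not blank. If it were, it would fall under the second case, with $T_{xy}=T_{x'y}$ and $k_{x'y}=0$. Then $T_{xy}$ would consist of translations and $A(x,y)$ would hold, a contradiction. ∎

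The pairs that are not blank form the Bacchus–Grove graph, and the arrows form a utility diagram in the sense of [Abb10]. The colors supply all the information that these two graphs lack.

**Example 3.11:** Let $n\ge3$ and $u=(v_1+v_2)(v_2+v_3)\cdots(v_{n-1}+v_n)$, with positive real attributes. The Bacchus–Grove graph is complete. In the colored map, all pairs of nonconsecutive attributes share the color $1/u$. We can read off, for instance, that $\{v_1,\dots,v_{i-1}\}$ and $\{v_{i+1},\dots,v_n\}$ are utility independent of each other given $v_i$. ∎

As in the additive case, the map also tells us the form of the function. The next theorem combines the clique decomposition of Theorem 2.3 with Keeney's choice between additive and multiplicative forms [Kee74]. Keeney's result is the case in which $H$ is the complete graph on $V$.

**Theorem 3.12:** *Let $u$ be strictly essential, and let $H$ be a connected graph on $W\subseteq V$, where $|W|\ge2$. Let $\mathcal C$ be the set of maximal cliques of the complement of $H$ in $W$. The following are equivalent.*

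*(a) $U(N(y),y)$ holds for every $y\in W$, where $N(y)$ is the set of neighbors of $y$ in $H$.*

*(b) In the colored map constructed above, the edges of $H$ carry no arrows and all have the same color.*

*(c) For each fixed value of $V-W$, either*
$$u=\sum_{C\in\mathcal C}f_C(C)\qquad\text{or}\qquad u=r\pm\prod_{C\in\mathcal C}f_C(C),$$
*where in the second case $r$ is a constant and the $f_C$ are positive.*

**Proof:** By Theorem 3.10 and the connectedness of $H$, (a) implies (b).

Assume (b). The edges of $H$ are mutual and have a common coefficient function $k$. Put $r(s)=u(s)-1/k(s)$, with $r(s)=\infty$ when $k(s)=0$. Take an edge $\{x,y\}$ of $H$, and consider the *plane* of states that agree with $s$ outside $\{x,y\}$.

If $k(s)=0$, then $u$ is additive on this plane by (1), so $k$ vanishes throughout the plane. Otherwise (1) says that, on the plane,
$$u-r(s)=\frac{(1+k(s)f)(1+k(s)g)}{k(s)}.$$
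This has constant sign, and is a function of $x$ times a function of $y$. Expanding such a product about another point $s'$ of the plane gives (1) with coefficient $1/(u(s')-r(s))$. By uniqueness of the coefficient, $r(s')=r(s)$.

Every attribute in $W$ lies on an edge of $H$. So, once $V-W$ is fixed, $r$ is constant, and if it is finite then $u-r$ has constant sign. Put $\tilde u=u$ if $r=\infty$, and $\tilde u=\log|u-r|$ otherwise. Then $\tilde u$ satisfies $A(x,y)$ for every edge of $H$, and Theorem 2.3 gives (c).

Finally, assume (c). Changing $y$ affects only the terms $f_C$ with $y\in C$, and these involve no member of $N(y)$. So the change acts by a translation, or by a map $t\mapsto r+\lambda(t-r)$ with $\lambda>0$, that does not depend on $N(y)$. This is (a). ∎

CUI networks [EW08] are built from one statement $U(V-y-P(y),y)$ for each attribute $y$, and are compact when the sets $P(y)$ are small. We find that such statements force a very special form when $n$ is large.

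**Corollary 3.13:** *Let $u$ be strictly essential. Suppose that each $y$ has a set $P(y)\subseteq V-y$ of at most $\ell$ attributes such that $U(V-y-P(y),y)$ holds, and that $n>(\ell+1)^2$. Then there is a set $Z$ of at most $\ell$ attributes such that, for each value of $Z$, $u$ has one of the two forms in Theorem 3.12(c). The cliques can be taken in the graph on $V-Z$ that joins $x$ and $y$ only when both $x\in P(y)$ and $y\in P(x)$.*

**Proof:** Let $H$ join $x$ and $y$ when $x\notin P(y)$ and $y\notin P(x)$. At most $\ell n$ pairs are nonadjacent in $H$. Let $W$ be a largest component. If $|W|\le\ell$, at least $n(n-\ell)/2$ pairs are nonadjacent. If $\ell+1\le|W|\le n-\ell-1$, at least $(\ell+1)(n-\ell-1)$ are. Both numbers exceed $\ell n$, since $n>(\ell+1)^2\geq 3\ell$. Hence $|W|\ge n-\ell\ge2$.

Put $Z=V-W$, fix its value, and apply Theorem 3.12 to the component $W$. Let $\tilde u$ be as in that proof. Suppose $x,y\in W$ are distinct and $x\notin P(y)$. A change of $y$ acts on $u$, as a function of $V-y-P(y)$, by one rescaling. That rescaling is determined by its effect as a neighbor of $y$ in $H$ varies. It is therefore a translation if $r=\infty$, and has the form $t\mapsto r+\lambda(t-r)$ otherwise. In both cases $\tilde u$ satisfies $A(x,y)$. Now apply Theorem 2.3 to $\tilde u$. ∎

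### 3.2 Computation

One might hope to do without the colors, or without strict essentiality. Counting shows that neither hope can be realized, whatever rule is used for reading the graph.

Let $K(n)$ be the number of different sets of statements that occur as the set of all true statements of a single utility function on $n$ given attributes, with any domains. Let $K^*(n)$ be the corresponding number for strictly essential functions.

**Theorem 3.14:** *$\log_2K^*(n)=(\frac12+o(1))\,n^2\log_2n$, whereas $\log_2K(n)=\Theta(2^n/\sqrt n)$.*

**Proof:** We prove the four bounds in turn.

**Upper bound on $K^*$:** To read a colored map we need its arrows and its blank pairs, which allow at most 8 possibilities per pair. We also need to know which pairs with a common attribute have the same color. Form a graph whose nodes are the pairs, joining two when they share an attribute and a color. It suffices to know the components of this graph. A rooted spanning forest records them with fewer than $2n$ possibilities per pair. By Theorem 3.10, $K^*(n)\le(16n)^{\binom n2}$.

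**Lower bound on $K^*$:** Let $v_1,\dots,v_{n-1}$ have domain $\{1,2\}$. For each $i\leq n-2$, choose any partition $\Pi_i$ of $\{v_{i+1},\dots,v_{n-1}\}$. For each block $B\in\Pi_i$ put
$$u_{i,B}=v_i\sum_{v\in B}v+\sum_{v\notin B\cup v_i}v.$$
Let $x,x'$ be distinct attributes later than $v_j$. If $j\ne i$, then $u_{i,B}$ satisfies $A(\{x,x'\},v_j)$. If $j=i$, it satisfies $U(\{x,x'\},v_j)$ iff $B$ contains both or neither of $x,x'$. So the whole family satisfies $U(\{x,x'\},v_j)$ iff $x$ and $x'$ lie in the same block of $\Pi_j$.

Add constants to make the ranges of these functions disjoint, and index them by an $n$th attribute. The result is strictly essential, and its true statements determine all the $\Pi_i$. An $m$-element set has $2^{(1-o(1))m\log_2m}$ partitions. Multiplying over $m\le n-2$ gives the bound.

**Upper bound on $K$:** The edges, and the arrows whose heads have at most two members, take $O(n^3)$ bits. For each larger arrow $y\to X$ we record only the set $X\cup y$. This suffices, because by (M3) $y$ is the only member of the set with no arrow to a single other member.

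The recorded sets form an antichain. To see this, suppose $X\cup y\subseteq X'\cup y'$ for two such arrows. If $y\ne y'$, then $y\in X'$, and (M3) gives $y\to x$ for any $x\in X-y'$. This is impossible, since heads are not nested. So $y=y'$, and then $X=X'$. By Hansel's theorem [Han66], there are at most $3^{\binom n{\lfloor n/2\rfloor}}$ antichains of subsets of an $n$-element set. The exponent is $\Theta(2^n/\sqrt n)$.

**Lower bound on $K$:** Let $n\ge8$, and take the complete graph on $y$ and $n-2$ other attributes. Draw $a\to b$ for all distinct $a,b$ other than $y$. Draw $y\to X$ for the members $X$ of an arbitrary collection of $\lfloor(n-2)/2\rfloor$-element sets of those attributes. Every such map is admissible. By Theorem 3.6(c), $\log_2K(n)\ge\binom{n-2}{\lfloor(n-2)/2\rfloor}$. ∎

In particular, a representation that gives each pair of attributes one of $q$ labels can be perfect for all strictly essential functions only if $q\ge n^{1-o(1)}$. This rules out undirected graphs, directed graphs, and any fixed number of them used together. For arbitrary utility functions, no perfect representation has polynomial size.

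The witnesses in Theorem 3.6 also settle the cost of reasoning from a list of elicited judgments.

**Theorem 3.15:** *Deciding whether a finite set $\Sigma$ of statements implies a statement $\sigma$, over all utility functions, is coNP-complete. It remains so if only $U$ statements are allowed.*

**Proof:** Suppose $\sigma$ is not implied. By the proofs of Theorems 3.6 and 3.8, one of the four tabulated functions, or a function of the form (2), satisfies $\Sigma$ and violates $\sigma$. We can guess its type and its attributes. Its perfect map has polynomial size and was given explicitly, so the guess can be checked in polynomial time.

For hardness, take a formula in conjunctive normal form with at least three variables, and add the clause $\{z,\neg z\}$ for each variable $z$. Let the attributes be the set $R$ of all literals, together with $y$. Let $\Sigma$ contain $U(z,\neg z)$ for each variable and $U(R-C,y)$ for each clause $C$. Let $\sigma$ be $U(R,y)$.

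If the formula is satisfiable, let $X$ be the set of true literals in a satisfying assignment. The function (2) violates $\sigma$. It satisfies $\Sigma$, because $X$ meets every clause and contains no complementary pair.

Conversely, suppose $u$ satisfies $\Sigma$ and violates $\sigma$. Its map has an arrow $y\to X$, and $X$ must meet every clause. The added clauses force $|X|\ge3$. By (M3) and the statements $U(z,\neg z)$, the set $X$ contains no complementary pair. So $X$ is a satisfying assignment. ∎

## 4 Conclusions and Future Work

The perfect map theorem for CA-independence extends to conditional utility independence in two forms. For arbitrary utility functions, three local conditions account for every implication among the two kinds of statement. For strictly essential functions, a colored graph of optimal size displays every statement, and its color classes give clique decompositions.

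We have not characterized the maps of single functions when no background attribute is allowed, nor have we determined which colored maps occur. Example 3.7 shows that further constraints appear in that setting. It also shows that the rules of Theorem 3.8 are not complete for the smaller class of strictly essential functions. A complete calculus for that class seems the natural next problem.

A more practical question concerns elicitation. By Theorem 3.10, all the independencies of a strictly essential function are determined by $O(n^3)$ judgments, each about at most three attributes with the others held fixed. Theorem 3.14 shows that order $n^2\log n$ yes-or-no judgments are sometimes necessary. We do not know the true number.
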